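\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf INFERENCE FOR HIGHER ORDER INTERACTIONS\\[2pt]
IN PARAMETER REDUNDANT LOG-LINEAR MODELS\\[4pt]
UNDER WEAK DEPENDENCE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
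\noindent{\it Abstract:}
A log-linear model with more parameters than observations is parameter redundant. Its maximum likelihood estimate can nevertheless exist, because the likelihood supplies additional ``esoteric'' constraints. We study the sampling behaviour of this estimate. The model contains all interactions up to a fixed order $k\geq3$ among $m\to\infty$ categorical variables, and so has of the order of $m^k$ parameters. We assume that it is correctly specified, that the variables are weakly dependent with marginal probabilities bounded away from zero, and that there are at least $Cm^{k-1}$ observations for a large constant $C$. The interactions need not be sparse. We prove that the error in the fitted log probabilities is the classical linear term plus an explicit quadratic bias, up to a remainder of relative size $m^{-1/2}$. For all but a vanishing proportion of the $k$-way interactions, the estimate is asymptotically normal with the inverse Fisher information variance, and the usual Wald intervals are valid. So are the likelihood ratio tests, if the inverse covariance matrix has bounded absolute row sums. The bias falls on the population averaged main effects and two-way interactions, whose estimates can be inconsistent when the sample size is proportional to $m^{k-1}$. It can be removed using the sample covariance matrix. We also obtain the deviance and the prediction error to first order.
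\end{quotation}

\section{Introduction}

When many categorical variables are recorded on each subject, nearly all cells of the contingency table are empty. A log-linear model with three-way or higher interactions may then have many more parameters than there are subjects. The analyst needs to know how high an order of interaction such data can support.

Sharifi Far, Papathomas and King (2021) approach this question through parameter redundancy. They call a linear function of the parameters estimable if it is determined by the means of the non-empty cells. With $N$ subjects, at most $N$ parameters are estimable in this sense. They also point out that a parameter redundant model may have a unique maximum likelihood estimate (MLE). The score equations in the redundant directions then act as extra restrictions, which they name \emph{esoteric constraints}. One can either reduce the model or accept these constraints. They leave open the properties of the constraints and the goodness of fit of the resulting model. In particular, it is not clear whether an estimate that owes its existence to esoteric constraints says anything about the population.

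Existence of the MLE is studied by Fienberg and Rinaldo (2012), Wang, Rauh and Massam (2019) and Bogdan, Bosy and Skalski (2022). For its distribution, the increasing dimension theories of Haberman (1977) and Portnoy (1988) require far fewer parameters than observations. When the two numbers are comparable, Sur and Cand\`es (2019) show that in logistic regression the estimates, their variances and the likelihood ratio statistics are all inflated. Constrained estimators can recover interactions from very small samples if those involving each variable have a bounded absolute sum (Klivans and Meka, 2017), but such results do not describe the MLE. Closest to our setting is work in statistical physics on two-way interactions. Sessak and Monasson (2009) expand the MLE formally in the correlations. Bachschmid-Romano and Opper (2017) use the replica method to find the error of a mean field approximation when the sample size is proportional to the number of variables, and they also find inflation.

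We develop a likelihood theory for models with all interactions up to order $k\geq3$ among $m$ weakly dependent variables. It applies once $N$ exceeds a large multiple of $m^{k-1}$, so there may be of the order of $m$ parameters per observation. The conclusion differs from those just described. For almost all interactions of the highest order there is no inflation, and the usual standard errors are correct, even when almost none of these parameters is estimable from the non-empty cells. The cost of fitting them appears in the main effects and two-way interactions, as a bias that has a closed form and can be subtracted. We know of no earlier distributional result for the MLE in these models when the parameters outnumber the observations.

Section \ref{sec:not} sets out the notation and assumptions. Section \ref{sec:main} gives an expansion of the fitted model and its consequences, with examples. Section \ref{sec:gof} concerns goodness of fit. Section \ref{sec:comp} compares the conclusions with those of the parameter redundancy approach, and Section \ref{sec:disc} discusses their limits. All proofs are in the Appendix.

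\subsection{Log-linear models for large sparse tables}\label{sec:not}

Consider an $l^m$ table in which each variable has levels $0,\dots,l-1$. We represent a cell by the vector $x\in\{0,1\}^d$ of indicators of the non-zero levels, where $d=m(l-1)$, and write $\X$ for the set of cells. Throughout, $S$ denotes a non-empty set of coordinates that belong to distinct variables, and $x_S=\prod_{a\in S}x_a$. Under corner point constraints, the model of order $k$ for the cell probabilities is
\begin{equation}\label{model}
\log\pi(x)=\text{constant}+\sum_{1\leq|S|\leq k}\theta_Sx_S .
\end{equation}
Apart from the intercept, it has $p=d^k/k!+O(d^{k-1})$ parameters.

The data are independent cells $X_1,\dots,X_N$ drawn from a member $\pi_0$ of \eqref{model} with parameters $\theta^0_S$. Poisson sampling reduces to this case by conditioning on the total count. We write $\hat\pi$ and $\hat\theta_S$ for the MLE, and $E_0$ for expectation under $\pi_0$. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $X_1$, and let $\Omega=\Sigma^{-1}$.

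The strength of dependence is measured by conditional log odds ratios. At a cell $x$ there are $d$ \emph{moves} $\alpha$, each of which changes the level of one variable and leads to a cell $x^\alpha$. Put $D_\alpha h(x)=h(x^\alpha)-h(x)$.

\begin{definition}
For a function $h$ on $\X$, let $M_h(x)$ be the $d\times d$ matrix with entries $D_\alpha D_\beta h(x)$ for moves of different variables, and zero for moves of the same variable. Define $[h]=\max_{x\in\X}\|M_h(x)\|_\op$, where $\|\cdot\|_\op$ is the largest singular value.
\end{definition}

We fix $k\geq3$, $l\geq2$ and $\varepsilon>0$, and let $m\to\infty$, with $N$ and $\pi_0$ depending on $m$. The assumptions are as follows.
\begin{itemize}
\item[(C1)] The variables are weakly dependent, in the sense that $[\log\pi_0]\leq2/l$.
\item[(C2)] Every level of every variable has probability at least $\varepsilon$.
\item[(C3)] For a sufficiently small constant $\gamma_0=\gamma_0(k,l,\varepsilon)>0$,
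\[
\gamma:=\frac{d^{\,k-1}}{(k-1)!\,N}\leq\gamma_0 .
\]
\end{itemize}
Condition (C1) is of the kind used by Anari et al.\ (2024) for dense spin systems. It does not require any interaction to vanish. The number of parameters per observation is $p/N\sim\gamma d/k$, which diverges when $\gamma$ is fixed.

\section{The effect of the esoteric constraints}\label{sec:main}

\subsection{An expansion of the fitted model}

Let $\V_n$ be the span of the monomials $x_S$ with $|S|\leq n$, and let $\V=\V_k$. A polynomial of degree at most $n$ agrees on $\X$, up to a constant, with a unique element of $\V_n$. We equip $\V$ with the Fisher information inner product
\[
\ip fg=\Cov_0\{f(X),g(X)\},\qquad \|f\|^2=\ip ff .
\]
Define $\hat H\in\V$ by
\[
\ip{\hat H}f=\frac1N\sum_{i=1}^Nf(X_i)-E_0f\qquad(f\in\V).
\]
The coefficient vector of $\hat H$ is the inverse information matrix times the score, both evaluated at the truth. Thus $\hat H$ is the classical linear approximation to $\log(\hat\pi/\pi_0)$.

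\begin{theorem}\label{th:exp}
Under (C1)--(C3), the MLE exists with probability tending to one, and
\begin{equation}\label{expansion}
\log\frac{\hat\pi(x)}{\pi_0(x)}=\mathrm{constant}+\hat H(x)-\frac\gamma2(x-\mu)^\T\Omega(x-\mu)+R(x),
\end{equation}
where $R\in\V$ satisfies $\|R\|^2=O_P(\gamma)$, whereas $\|\hat H\|^2=\{1+o_P(1)\}\gamma d/k$. The same holds if $\mu$ and $\Sigma$ are replaced by the sample mean and covariance matrix.
\end{theorem}

The quadratic term can have squared norm of order $\gamma^2d$. For fixed $\gamma$ it is then of the same order as the sampling noise $\hat H$. By the last statement of the theorem, it is removed by adding $\gamma/2$ times the squared sample Mahalanobis distance to $\log\hat\pi$ and renormalising. The term plays the part of the classical $O(N^{-1})$ bias (Cordeiro and McCullagh, 1991). In the proof it arises as a reaction term of the type introduced by Thouless, Anderson and Palmer (1977).

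\subsection{Interactions of lower order}

A corner point parameter of order less than $k$ describes an interaction when all remaining variables are at level zero. With many variables this configuration is almost never observed, so we average over the population instead.

\begin{definition}
The \emph{averaged interaction} of a member $\pi$ of \eqref{model} is $\bar\theta_S(\pi)=E_0\,\partial_S\log\pi(X)$, where $\partial_S$ differentiates the polynomial \eqref{model} once in each coordinate of $S$.
\end{definition}

For $|S|=1$ this is an average conditional log odds, and for $|S|=2$ an average conditional log odds ratio. For $|S|=k$ it equals $\theta_S$. Write $a'\sim a$ if the two coordinates belong to the same variable, allowing $a'=a$, and set
\[
b_{\{a\}}=-\tfrac12\Omega_{aa}+\sum_{a'\sim a}\Omega_{aa'}\mu_{a'},\qquad
b_{\{a,a'\}}=-\Omega_{aa'},\qquad b_S=0\quad(|S|\geq3).
\]

\begin{theorem}\label{th:low}
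Under (C1)--(C3),
\[
\sum_{1\leq|S|<k}\{\bar\theta_S(\hat\pi)-\bar\theta_S(\pi_0)-\gamma b_S\}^2=O_P(\gamma).
\]
If also $N/m^{k-1}\to\infty$, then $\max_{|S|\leq k}|\bar\theta_S(\hat\pi)-\bar\theta_S(\pi_0)|\to0$ in probability.
\end{theorem}

The following examples show that the extra condition in the second statement cannot be dropped. In both, $\gamma\to\gamma_\infty\in(0,\gamma_0)$, and symmetry turns the bound on the sum into a limit for each term considered.

\begin{example}\label{ex:iid}
Let the variables be binary and independent, each with log odds $\theta$. Then $\Omega_{aa}=1/\{\mu_a(1-\mu_a)\}$ and $b_{\{a\}}=\sinh\theta$. Each fitted averaged main effect converges in probability to $\theta+\gamma_\infty\sinh\theta$.
\end{example}

\begin{example}
Let the variables be binary with uniform margins, and let them form independent pairs with log odds ratio $\lambda$, where $|\lambda|\leq1$. Within a pair the correlation is $\tanh(\lambda/4)$, so $\Omega_{aa'}=-2\sinh(\lambda/2)$. The fitted averaged log odds ratio of each pair converges in probability to $\lambda+2\gamma_\infty\sinh(\lambda/2)$. Fitting the higher order terms thus exaggerates the associations that are present.
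\end{example}

\subsection{Interactions of the highest order}

The $k$-way interactions make up a proportion $1-O(m^{-1})$ of all parameters. For $|S|=k$, let $\sigma_S^2$ be the corresponding diagonal entry of the inverse information matrix for one observation, evaluated at $\pi_0$. Let $\hat\sigma_S^2$ be the same entry at $\hat\pi$, so that $\hat\sigma_S/\sqrt N$ is the usual standard error. Let $\Lambda_S$ be twice the log-likelihood ratio for testing $\theta_S=\theta_S^0$, with all other parameters unrestricted.

\begin{theorem}\label{th:top}
Assume (C1)--(C3) and fix $q\geq1$. Let $S_1,\dots,S_q$ be drawn independently and uniformly from the $k$-way interactions, independently of the data. Then $\hat\sigma_{S_1}/\sigma_{S_1}\to1$ in probability, and
\[
\Bigl(\sqrt N\,(\hat\theta_{S_i}-\theta^0_{S_i})/\hat\sigma_{S_i}\Bigr)_{i\leq q}\longrightarrow\mathcal N(0,I_q)
\]
in distribution. If in addition $\max_a\sum_{a'}|\Omega_{aa'}|=O(1)$, then $\Lambda_{S_1}\to\chi^2_1$ in distribution.
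\end{theorem}

Taking $q=2$ shows that the proportion of $k$-way interactions covered by their nominal $95\%$ Wald intervals converges in probability to $0.95$. In Example \ref{ex:iid}, symmetry gives the normal and $\chi_1^2$ limits for every individual $k$-way interaction.

The condition on $\Omega$ holds when the variables form independent groups of bounded size. It also holds when the interactions involving each variable have a sufficiently small absolute sum. In that case $\Sigma$ is block diagonally dominant, by the covariance estimate of F\"ollmer (1982).

\section{Goodness of fit}\label{sec:gof}

Write $\KL$ for the Kullback--Leibler divergence. The likelihood ratio statistic for the simple hypothesis $\pi_0$ is $2N\,\KL(\hat\pi\|\pi_0)$. The excess loss in predicting a new observation is $\KL(\pi_0\|\hat\pi)$.

\begin{theorem}\label{th:dev}
Under (C1)--(C3), both $2N\,\KL(\hat\pi\|\pi_0)/p$ and $2N\,\KL(\pi_0\|\hat\pi)/p$ converge to $1$ in probability. If $\pi_0$ belongs to a log-linear submodel of order less than $k$, then the deviance between the submodel and \eqref{model}, divided by the difference in their numbers of parameters, also converges to $1$ in probability.
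\end{theorem}

To first order, therefore, every parameter uses one degree of freedom, whether or not it is estimable from the non-empty cells. The penalty in Akaike's criterion is correct to this order if all $p$ parameters are counted, even when $p/N\to\infty$.

\section{Comparison with the parameter redundancy approach}\label{sec:comp}

The derivative matrix of Sharifi Far, Papathomas and King (2021) has one non-zero column for each non-empty cell, so its rank is at most $N$. Under (C1)--(C3), three ranges of the sample size can be distinguished.
\begin{itemize}
\item[i.] When $N$ is proportional to $m^{k-1}$, a proportion $O(m^{-1})$ of the parameters is estimable in their sense. Adopting the esoteric constraints gives valid Wald inference for almost all $k$-way interactions. The averaged main effects and two-way interactions need the correction from Theorem \ref{th:exp}.
\item[ii.] When $N/m^{k-1}\to\infty$ and $N/m^k\to0$, the proportion of estimable parameters still vanishes. The inference in case i remains valid, and the MLE is now uniformly consistent for all averaged interactions.
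\item[iii.] When $N>p$, counting no longer forces redundancy. The theorems hold unchanged.
\end{itemize}
A non-redundant model of order $k$ requires a sample of order $m^k$. Under our assumptions, the esoteric constraints allow its $k$-way interactions to be explored with a sample of order $m^{k-1}$.

\section{Discussion}\label{sec:disc}

For weakly dependent variables and $k\geq3$, estimates obtained through esoteric constraints are informative. Their leading departure from classical theory is one explicit quadratic term.

The results have several limits. The constant $\gamma_0$ is small, and we do not find its best value. Theorem \ref{th:top} allows a vanishing proportion of exceptional parameters, and no limit distribution is given for orders below $k$. Theorem \ref{th:dev} is a first order statement, and does not justify $\chi^2$ critical values for the overall deviance. The proof uses $k\geq3$ in an essential way, since it needs the sample covariance matrix to be close to $\Sigma$ in Frobenius norm. We also do not address the computation of the MLE in very large tables, for which see Vinciotti and Wit (2026).

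It would be of interest to find the largest $\gamma$ for which \eqref{expansion} holds, and to treat strongly dependent variables.

\appendix
\section{Appendix}

Constants $c,C>0$ depend only on $k,l,\varepsilon$. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ if also $b\lesssim a$. We take $m$ large, and $\gamma_0$ small in terms of these constants. The abbreviation w.h.p.\ means with probability tending to one.

For tensors, linear maps and bilinear forms on Euclidean spaces, $\|\cdot\|_\F$ is the Frobenius norm. The trace norm $\|\cdot\|_\tr$ is the sum of the singular values, so $\|M\|_\tr\leq(\operatorname{rank}M)^{1/2}\|M\|_\F$.

For a distribution $\pi$ on $\X$ and a polynomial $f$ on $\R^d$, put
\[
|f|_\pi^2=\sum_{n\geq1}\|E_\pi\nabla^nf\|_\F^2 .
\]
Let $f$ have degree at most $n\leq k$. Repeated use of the mean value inequality on the convex hull of $\X\cup\{y\}$ gives, for $y\in\R^d$ and $x\in\X$,
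\begin{equation}\label{pointwise}
|f(y)-E_\pi f|\lesssim(\sqrt d+|y|)^n|f|_\pi,\qquad
\|\nabla^2f(x)\|_\F\lesssim d^{(k-2)/2}|f|_\pi .
\end{equation}
Let $B_x$ be the matrix with columns $x^\alpha-x$, so that $\|B_x\|_\op^2\leq l$. For $f\in\V$, the vector $(D_\alpha f)$ equals $B_x^\T\nabla f$. If $f$ is in $\V$ or is quadratic, then $M_f(x)$ is $B_x^\T\nabla^2f(x)B_x$ with its diagonal blocks set to zero.

\subsection{Moments of polynomials}

The first lemma combines known ideas. The Poincar\'e inequality in its proof is, for binary variables, due to Anari et al.\ (2024). We derive it by the method of Boudou et al.\ (2006). Gaussian smoothing is used as in Bauerschmidt and Bodineau (2019), and the iteration over derivatives as in Adamczak and Wolff (2015).

\begin{lemma}\label{lem:mom}
Let $\pi$ be a member of \eqref{model} with $[\log\pi]\leq3/l$ and marginal probabilities at least $\varepsilon/2$. Let $X\sim\pi$, let $G$ be an independent standard normal vector, and put $Y=X+\tau G$ for a suitable constant $\tau=\tau(l)$.
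\begin{itemize}
\item[(i)] $Y$ has the law of $\Phi(G)$ for a $C$-Lipschitz map $\Phi$.
\item[(ii)] If $f$ has degree at most $2k$, then $\|f(X)-Ef(X)\|_{L^8}\lesssim|f|_\pi$. For $f\in\V$ we have $E\{f(Y)\mid X\}=f(X)$, and the same bound holds for $f(Y)$.
\item[(iii)] $\Var_\pi f\asymp|f|_\pi^2$ for $f\in\V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_\alpha=\{\pi(x^\alpha)/\pi(x)\}^{1/2}$ and $Lf=\sum_\alpha c_\alpha D_\alpha f$. Let $L_j$ be the part of $L$ that moves variable $j$. The operator $L$ is self-adjoint in $L^2(\pi)$, and its kernel consists of the constants. Put
\begin{align*}
\mathcal E(f)&=-E(fLf)=\tfrac12\sum_{x,\alpha}\{\pi(x)\pi(x^\alpha)\}^{1/2}(D_\alpha f)^2,\\
\mathcal G(f)&=E\sum_\alpha(D_\alpha f)^2=E\sum_\alpha(c_\alpha D_\alpha f)^2 ,
\end{align*}
and note that $2\mathcal E\leq\mathcal G$.

Condition on all variables except the $j$th. Let $p_r$ and $f_r$ be the probability of level $r$ and the value of $f$ there. Let $f_*$ be the average of the $f_r$ with weights $\sqrt{p_r}$. The conditional mean of $(L_jf)^2$ is
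\[
\Bigl(\sum_r\sqrt{p_r}\Bigr)^2\sum_r(f_r-f_*)^2\geq\frac1{2l}\sum_{r,r'}(f_r-f_{r'})^2\geq\frac1l\sum_{r,r'}p_r(f_r-f_{r'})^2 .
\]
Together with the Cauchy--Schwarz inequality, this gives $\mathcal G/l\leq\sum_jE(L_jf)^2\leq l\mathcal G$.

Moves $\alpha,\beta$ of different variables span a square of four cells. The geometric mean of $\pi$ over the square is $w=\pi(x)c_\alpha c_\beta\exp(M_{\alpha\beta}/4)$, where $M=M_{\log\pi}(x)$. At each corner, multiply the two increments of $f$ along the sides of the square. The four products sum to $(D_\alpha D_\beta f)^2$. Summing over such pairs of moves, we obtain
\[
E(Lf)^2=\sum_jE(L_jf)^2+\frac14\sum_{x,\alpha,\beta}w(D_\alpha D_\beta f)^2
-E\sum_{\alpha,\beta}(e^{M_{\alpha\beta}/4}-1)(c_\alpha D_\alpha f)(c_\beta D_\beta f).
\]
The operator norm is submultiplicative under entrywise products. Hence the matrix in the last sum has norm at most $e^{3/(4l)}-1\leq0.91/l$. Since $w$ is at most the arithmetic mean of $\pi$ over the square,
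\begin{equation}\label{bochner}
0.09\,l^{-1}\mathcal G(f)\leq E(Lf)^2\lesssim\mathcal G(f)+E\|M_f(X)\|_\F^2 .
\end{equation}
Applied to eigenfunctions, the lower bound shows that the non-zero eigenvalues of $-L$ are at least $0.18/l$. Thus $\Var_\pi f\leq3l\,\mathcal G(f)$ for every function $f$, and in particular $\Cov_\pi X\preceq3l^2I$. This step did not use the marginal probabilities.

(i) Because $|x|^2$ is linear on $\X$, the law of $X$ given $Y=y$ differs from $\pi$ only in its main effects. Its covariance matrix is therefore at most $3l^2I$. With $\tau^2=6l^2$, the negative log density of $Y$ has Hessian
\[
\tau^{-2}I-\tau^{-4}\Cov(X\mid Y=y)\succeq I/(12l^2).
\]
Caffarelli (2000) proves that a law whose negative log density has Hessian at least $\kappa I$ is a $\kappa^{-1/2}$-Lipschitz image of the standard normal law. This gives (i).

(ii) The Gaussian Poincar\'e inequality in $L^8$ (Pisier, 1986) and (i) show that, for a tensor valued polynomial $F$,
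\[
\bigl\|\,\|F(Y)-EF(Y)\|_\F\bigr\|_{L^8}\lesssim\bigl\|\,\|\nabla F(Y)\|_\F\bigr\|_{L^8}.
\]
Let $\tilde f=\exp(-\tau^2\Delta/2)f$, where $\Delta$ is the Laplacian. Then $E\{\tilde f(Y)\mid X\}=f(X)$ and $E\nabla^n\tilde f(Y)=E\nabla^nf(X)$. Applying the inequality to $\tilde f,\nabla\tilde f,\dots$ gives $\|\tilde f(Y)-E\tilde f(Y)\|_{L^8}\lesssim|f|_\pi$. Jensen's inequality transfers this to $f(X)$. For $f\in\V$ we have $\tilde f=f$.

(iii) The upper bound is (ii). For the lower bound, consider a conditional log odds $\lambda=\log(p_{r'}/p_r)$, as a function of the other variables. Its increments form a row of $M_{\log\pi}$ at some cell, so $\Var\,\lambda\lesssim\mathcal G(\lambda)\lesssim1$. Since $Ep_r\geq\varepsilon/2$, we have $\lambda\leq\log(4/\varepsilon)$ with probability at least $\varepsilon/4$. The same is true of $-\lambda$. Hence $E\lambda^2\lesssim1$. For the coordinate $a$ that indicates level $r$, put $\omega_a=(p_0p_r)^{1/2}$. We conclude that $E(\log\omega_a)^2\lesssim1$.

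We now use induction on the degree of $f$, constants being trivial. The derivative $\partial_af$ has smaller degree and does not involve the variable of $a$. By the induction hypothesis and (ii), its $L^4$ and $L^2$ norms are comparable. So for small $c$, the event $\{\omega_a<c\}$ carries at most half of $E(\partial_af)^2$. Keeping only the moves to and from level zero, we get
\[
\mathcal E(f)\geq\sum_aE\{\omega_a(\partial_af)^2\}\gtrsim\sum_aE(\partial_af)^2
\gtrsim\sum_a\{(E\partial_af)^2+|\partial_af|_\pi^2\}=|f|_\pi^2 .
\]
On the other hand, \eqref{bochner} and (ii) give $E(Lf)^2\lesssim E|\nabla f|^2+E\|\nabla^2f\|_\F^2\lesssim|f|_\pi^2$. The inequality $\mathcal E(f)^2\leq\Var f\cdot E(Lf)^2$ completes the induction.
\end{proof}

For such $\pi$, the eigenvalues of $\Sigma_\pi=\Cov_\pi X$ lie in $[c,C]$. The Paley--Zygmund inequality and the bound $e^t\geq1+t+\min(t^2,1)/3$ give, for $f\in\V$ and $b\in\R$,
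\begin{equation}\label{smallball}
\pi(|f-b|\geq c|f|_\pi)\geq c,\qquad
\log E_\pi e^{f-E_\pi f}\geq c\min(|f|_\pi^2,1).
\end{equation}

\subsection{Products of polynomials}

\begin{lemma}\label{lem:prod}
Let $\pi$ be as in Lemma \ref{lem:mom}, and let a bar denote centring under $\pi$. Consider bilinear forms in polynomials $g,g'$ on $\R^d$ of degree at most $k$, taken modulo constants and with norm $|\cdot|_\pi$.
\begin{itemize}
\item[(i)] The form $E_\pi(\bar g\bar g')-\ip{\nabla^kg}{\Sigma_\pi^{\otimes k}\nabla^kg'}/k!$ has Frobenius norm $\lesssim d^{(k-1)/2}$.
\item[(ii)] Let $u$ be any function on $\X$ with mean zero and variance at most one, and let $K_u=E_\pi(u\bar X\bar X^\T)$. Then $\|K_u\|_\F\lesssim1$, and the form $E_\pi(u\bar g\bar g')$ has Frobenius norm $\lesssim d^{(k-1)/2}$. Moreover, the form
\[
E_\pi(u\bar g\bar g')-\ip{\nabla^kg}{(K_u\otimes\Sigma_\pi^{\otimes(k-1)})\nabla^kg'}/(k-1)!
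\]
has trace norm $\lesssim d^{k-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Appell polynomials and their product formula (Giraitis and Surgailis, 1986). Let $\Psi$ be the cumulant generating function of $\pi$, with cumulant tensors $\kappa_n$. Define polynomials $P[T]$, linear in the symmetric tensor $T$, by
\[
e_t(x):=\exp\{t^\T x-\Psi(t)\}=\sum_{n\geq0}P[t^{\otimes n}](x).
\]
If $T$ has order $n$, then $E\nabla^jP[T]$ equals $T$ for $j=n$ and vanishes otherwise. Hence $\bar g=\sum_{n\geq1}P[E\nabla^ng]$, and this decomposition is orthogonal for $|\cdot|_\pi$.

The terms with $n<k$ range over a space of dimension $\lesssim d^{k-1}$. By H\"older's inequality and Lemma \ref{lem:mom}(ii), they contribute forms of rank $\lesssim d^{k-1}$ and operator norm $\lesssim1$. Such forms satisfy all the stated bounds. It remains to treat $E(uP[T]P[T'])$ for $T,T'$ of order $k$, where $u=1$ in case (i).

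Define symmetric tensors $C_n(u)$ by $\ip{C_n(u)}T=E(uP[T])$. For $n\geq1$, Lemma \ref{lem:mom}(ii) gives $\|C_n(u)\|_\F^2\lesssim\Var\,u$. In case (ii), $C_2(u)=K_u/2$. The identity $E(X_ae_t)=\partial_a\Psi(t)$ shows that the $a$th slice of $\kappa_{n+1}$ is $n!\,C_n(X_a)$. Therefore $\|\kappa_n\|_\F\lesssim\sqrt d$ for $2\leq n\leq2k$.

Now compare the terms of degree $k$ in each of $t$ and $t'$ in
\[
E(ue_te_{t'})=E(ue_{t+t'})\exp\{\Psi(t+t')-\Psi(t)-\Psi(t')\}.
\]
This expresses $E(uP[T]P[T'])$ as a linear combination, depending only on $k$, of the forms
\[
C_{a_0+b_0}(u)\otimes\kappa_{a_1+b_1}\otimes\dots\otimes\kappa_{a_q+b_q}.
\]
Here factor $i$ is contracted with $a_i$ indices of $T$ and $b_i$ indices of $T'$. We have $\sum_{i\geq0}a_i=\sum_{i\geq0}b_i=k$, and $a_i,b_i\geq1$ for $i\geq1$. Such a form has Frobenius norm $\lesssim d^{q/2}$. Its rank is at most $d^{\,e}$, where $e=\sum_{i\geq0}\min(a_i,b_i)\leq k$. Its trace norm is thus $\lesssim d^{(q+e)/2}$.

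In case (i), only $a_0=b_0=0$ contributes. Then $q\leq k-1$, except for the term $\Sigma_\pi^{\otimes k}/k!$. In case (ii), $a_0+b_0\geq1$, so $q\leq k-1$ always. Furthermore $q+e\leq2k-2$ unless $q=k-1$ and $e=k$. These equalities force $a_i=b_i=1$ for all $i\geq0$. The corresponding term is $(t^\T K_ut')(t^\T\Sigma_\pi t')^{k-1}/(k-1)!$, which is the one subtracted.
\end{proof}

\subsection{A path from the truth to the data}

Comets and Neveu (1995) study Gaussian random interactions by letting them evolve as Brownian motions. Here $\hat H$ is discrete, and its coefficients are dependent. We reach it by following one continuous martingale forwards and a second one backwards.

\begin{lemma}\label{lem:path}
Fix $s\in[0,1]$. On an enlarged probability space there is a continuous path $(H_t)_{0\leq t\leq2}$ in $\V$, from $0$ to $s\hat H$, with the following properties.
\begin{itemize}
\item[(i)] W.h.p., $\sup_t[H_t]\lesssim\sqrt\gamma$.
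\item[(ii)] Let $F$ be a smooth map from $\V$ to a Euclidean space, $\mathcal U$ a set of unit vectors in that space, and $\K\subset\V$ a closed set. These are non-random, but may depend on $m$. Suppose that, uniformly on $\K$,
\[
\|F'\|_\F^2\leq a,\qquad\|F'\|_\op^2=o(a),\qquad\sup_{v\in\mathcal U}\|\ip v{F''}\|_\tr\leq b .
\]
Then w.h.p., for every $t$ up to which the path stays in $\K$,
\[
\sup_{v\in\mathcal U}|\ip v{F(H_t)-F(0)}|\lesssim(a/N)^{1/2}+b/N .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We take $s=1$. For smaller $s$, multiply the martingales below by $s$. Let $Y_i=X_i+\tau G_i$ as in Lemma \ref{lem:mom}, and define $Z=Z(Y_1,\dots,Y_N)\in\V$ by
\[
\ip Zf=N^{-1}\sum_if(Y_i)-E_0f .
\]
Then $EZ=0$ and $E(Z\mid X_1,\dots,X_N)=\hat H$.

\emph{The derivative of $Z$.} Let $p'=\dim\V_{k-1}\asymp d^{k-1}$. Let $\psi(y)\in\R^{p'}$ list a basis of $\V_{k-1}$, centred and orthonormalised under the law of $Y_1$. By Lemma \ref{lem:mom}, the one-dimensional projections of $\psi(Y_1)$ have bounded eighth moments. Let $\rho$ be the largest eigenvalue of $N^{-1}\sum_i\psi(Y_i)\psi(Y_i)^\T$.

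We use the following case of Theorem 1 of Tikhomirov (2018). For $N\geq2p'$ independent copies $\psi_i$ of a centred isotropic vector in $\R^{p'}$ whose projections have bounded fourth moments, $\rho\lesssim1+N^{-1}\max_i|\psi_i|^2$ with probability at least $1-1/p'$.

With probability at least $1-e^{-d}$, we have $\max_i|Y_i|^2\lesssim d+\log N$. In that case \eqref{pointwise} gives $\max_i|\psi(Y_i)|^2\lesssim N$. Hence $P(\rho>C)\leq2/p'$. Bounding $\rho-1$ by the Frobenius norm of the centred matrix gives
\[
E\rho^4\lesssim1+N^{-2}E|\psi(Y_1)|^8\lesssim p'^{\,2}.
\]
By H\"older's inequality, $E(\rho-C)_+\lesssim p'^{\,-1/4}\to0$. Doob's inequality now shows that, for any given filtration, $\sup_tE(\rho\mid\mathcal F_t)\leq C+1$ w.h.p.

Each $\partial_af$ lies in $\V_{k-1}$ up to a constant, and $E|\nabla f(Y_1)|^2\lesssim\|f\|^2$. Therefore the derivative of $Z$ with respect to $(Y_1,\dots,Y_N)$ satisfies
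\[
\|Z'\|_\op^2=\sup_{\|f\|=1}N^{-2}\sum_i|\nabla f(Y_i)|^2\lesssim(1+\rho)/N .
\]

\emph{The two martingales.} By Lemma \ref{lem:mom}(i), $(Y_i)$ can be realised as a $C$-Lipschitz function of $W_1$, where $W$ is a Brownian motion in $\R^{Nd}$. It can also be realised as $(X_i)+\tau\tilde W_1$, where $\tilde W$ is a Brownian motion independent of the data. Join the two constructions by making them conditionally independent given $(Y_i)$. For $0\leq t\leq1$, put
\[
H_t=E(Z\mid W_u,\,u\leq t),\qquad
H_{2-t}=E(Z\mid X_1,\dots,X_N,\ \tilde W_u,\,u\leq t).
\]
The path runs from $0$ through $Z$ to $\hat H$. Each of these two processes is a martingale in its own filtration. By the Clark--Ocone formula, its diffusion coefficient $\varsigma_t$ is the conditional expectation of the derivative of $Z$ with respect to the endpoint of the Brownian motion. Thus, w.h.p.,
\begin{equation}\label{diffusion}
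\|\varsigma_t\|_\op^2\leq C/N\qquad\text{for all $t$ and both martingales.}
\end{equation}
In the stochastic integrals below we insert the indicator of this bound. This changes nothing on the event \eqref{diffusion}. It suffices to bound the increments of each martingale separately.

(i) Take a $1/4$-net of the unit sphere of $\R^d$ with at most $9^d$ points. Then $[g]\leq2\max|v^\T M_g(x)v|$, where the maximum is over at most $18^d$ pairs $(x,v)$. By \eqref{pointwise}, each of these linear functionals of $g$ has norm $\lesssim d^{(k-2)/2}$. Along either martingale its quadratic variation is $\lesssim d^{k-2}/N$. The exponential martingale inequality and a union bound give (i).

(ii) Apply It\^o's formula to $F$ along either martingale. While the path is in $\K$, the drift of $\ip vF$ is at most $Cb/N$ in absolute value. Let $M_t$ be the stochastic integral in the formula, with the indicator of $\K$ also inserted. Its covariance rate has trace at most $Ca/N$ and operator norm $o(a/N)$. Hence
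\[
|M_t|^2\leq Ca/N+2\int_0^t\ip{M_u}{dM_u},\qquad
E\Bigl(\int_0^1\ip{M_u}{dM_u}\Bigr)^2=o(a^2/N^2).
\]
By Doob's inequality, $\sup_t|M_t|^2\lesssim a/N$ w.h.p.

Almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant (Revuz and Yor, 1999, Proposition IV.1.13). So on every interval spent in $\K$, the original stochastic integral has the same increments as $M$. This bounds the increment of $\ip vF$ over any such interval, in whichever direction the interval is traversed.
\end{proof}

\subsection{Proof of Theorem \ref{th:exp}}

For a $d\times d$ matrix $K$, write $Q_K(x)=(x-\mu)^\T K(x-\mu)$. For $g,g'\in\V$, define the matrix $\Gamma(g,g')$ by
\[
\ip{\Gamma(g,g')}K=\ip{\nabla^kg}{(K\otimes\Sigma^{\otimes(k-1)})\nabla^kg'}/(k-1)!\qquad\text{for all }K .
\]
If $\nabla^kg$ is viewed as a $d\times d^{k-1}$ matrix, then $(k-1)!\,\Gamma(g,g')=(\nabla^kg)\Sigma^{\otimes(k-1)}(\nabla^kg')^\T$. In particular, for $H\in\V$ the linear map $\Gamma(H,\cdot)$ satisfies
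\begin{equation}\label{Gamma}
\|\Gamma(H,\cdot)\|_\op\lesssim\|H\|,\qquad
\|\Gamma(H,\cdot)\|_\F\lesssim\sqrt d\,\|H\|,\qquad
\operatorname{rank}\Gamma(H,\cdot)\leq d^2 .
\end{equation}
Put
\[
\Theta(H)=H-\tfrac12Q_{\Gamma(H,H)},\qquad\pi_H\propto\pi_0e^{\Theta(H)} .
\]
The distribution $\pi_H$ belongs to \eqref{model}, and we write $E_H$ for its expectation. Define $U(H)\in\V$ by
\[
\ip{U(H)}f=E_0f+\ip Hf-E_Hf .
\]
Then $U$ is smooth, $U(0)=0$, and $NU(\hat H)$ is the score at $\pi_{\hat H}$. We show that this score is small.

\emph{Step 1: a region where the lemmas apply.} Let $\Pi$ be the orthogonal projection onto $\V_{k-1}$. For a small constant $\eta$, let
\[
\K=\{H:\ [\Theta(H)]\leq1/l,\ \ \|H\|^2\leq d,\ \ \|\Pi H\|\leq\eta,\ \ \|U(H)\|\leq\eta\}.
\]
Let $H\in\K$. Then
\begin{equation}\label{close}
|E_Hf-E_0f|\leq2\eta\|f\|\qquad(f\in\V_{k-1}).
\end{equation}
For small $\eta$, it follows that $\pi_H$ satisfies the assumptions of Lemma \ref{lem:mom}. Applying \eqref{close} to all partial derivatives of $g\in\V$ shows that $|g|_{\pi_H}$ and $|g|_{\pi_0}$ differ by at most $C\eta|g|_{\pi_0}$. We fix $\eta$ so small that $|g|_{\pi_H}\asymp\|g\|$.

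Since $k-1\geq2$, \eqref{close} also applies to $Q_K$, and $\|Q_K\|\lesssim\|K\|_\F$. With $\nu=E_HX-\mu$ and $\Sigma_H=\Cov_HX$, we obtain
\begin{equation}\label{second}
|\nu|\lesssim1,\qquad\|\Sigma_H-\Sigma\|_\F\lesssim1,\qquad|Q_K|_{\pi_H}\lesssim\|K\|_\F .
\end{equation}

\emph{Step 2: derivatives of $U$ on $\K$.} Let bars denote centring under $\pi_H$, and put $q_g=Q_{\Gamma(H,g)}$. Then
\begin{align*}
\ip{U'(H)g}f&=\ip gf-\Cov_H(f,g)+\Cov_H(f,q_g),\\
\ip{U''(H)(g,g')}f&=\Cov_H(f,Q_{\Gamma(g,g')})-E_H\{\bar f(\bar g-\bar q_g)(\bar g'-\bar q_{g'})\}.
\end{align*}
By \eqref{second}, $\|\Sigma_H^{\otimes k}-\Sigma^{\otimes k}\|_\F\lesssim d^{(k-1)/2}$. Lemma \ref{lem:prod}(i), applied to both $\pi_H$ and $\pi_0$, therefore gives
\begin{equation}\label{fisher}
\|\Cov_H(\cdot,\cdot)-\ip\cdot\cdot\|_\F\lesssim d^{(k-1)/2}
\end{equation}
on $\V$. This form also has operator norm $\lesssim1$. Using \eqref{Gamma} for the term in $q_g$, and $k\geq3$, we get
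\begin{equation}\label{U1}
\|U'\|_\F^2\lesssim d^{k-1},\qquad\|U'\|_\op^2\lesssim d=o(d^{k-1}).
\end{equation}

For the second derivative, take $\|f\|=1$. By \eqref{Gamma}, the map $\Gamma(H,\cdot)$ has trace norm $\lesssim d^2$ and squared Frobenius norm $\lesssim d^2$. Each term that contains $q_g$ or $q_{g'}$ is a bounded bilinear form, composed with this map in one or both arguments. These terms thus have trace norm $\lesssim d^2\leq d^{k-1}$.

Put $K_f=E_H(\bar f\bar X\bar X^\T)$ and $v=\Cov_H(f,X)$, so that $|v|\lesssim1$. Then
\[
\tilde K_f:=\Cov_H\{f,(X-\mu)(X-\mu)^\T\}=K_f+v\nu^\T+\nu v^\T .
\]
By Lemma \ref{lem:prod}(ii), the two remaining terms add up, apart from a form of trace norm $\lesssim d^{k-1}$, to
\[
\ip{\nabla^kg}{(\tilde K_f\otimes\Sigma^{\otimes(k-1)}-K_f\otimes\Sigma_H^{\otimes(k-1)})\nabla^kg'}/(k-1)! .
\]
The trace norm of this form is at most a constant times
\[
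d^{k-1}\|\tilde K_f-K_f\|_\tr+d^{k-2}\|K_f\|_\tr\|\Sigma_H-\Sigma\|_\tr\lesssim d^{k-1},
\]
because the last two trace norms are $\lesssim\sqrt d$. This cancellation is the reason for the quadratic term in $\Theta$. We have proved that, on $\K$,
\begin{equation}\label{U2}
\sup_{\|f\|=1}\|\ip f{U''}\|_\tr\lesssim d^{k-1}.
\end{equation}

\emph{Step 3: the path stays in $\K$.} Fix $s\in[0,1]$ and take the path of Lemma \ref{lem:path}. Part (ii), applied on all of $\V$ to the identity map and to $\Pi$, gives w.h.p.
\[
\sup_t\|H_t\|^2\lesssim\gamma d,\qquad\sup_t\|\Pi H_t\|^2\lesssim\gamma .
\]
Next apply it to $F(H)=\Gamma(H,H)$ on $\{\|H\|^2\leq d\}$, with $\mathcal U=\{vv^\T:|v|=1\}$. By \eqref{Gamma} we may take $a=Cd^2$. The form $v^\T\Gamma(g,g')v$ is bounded and has rank at most $d^{k-1}$, so we may take $b=Cd^{k-1}$. Hence $\sup_t\|\Gamma(H_t,H_t)\|_\op\lesssim\sqrt\gamma$ w.h.p. With part (i), this gives $\sup_t[\Theta(H_t)]\lesssim\sqrt\gamma$.

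For small $\gamma_0$, the first three conditions that define $\K$ therefore hold along the whole path, w.h.p. By \eqref{U1}, \eqref{U2} and Lemma \ref{lem:path}(ii), $\|U(H_t)\|\leq C\sqrt\gamma<\eta$ for as long as the path stays in $\K$. By continuity, it never leaves. At the endpoint $H=s\hat H$ we have, w.h.p.,
\begin{equation}\label{endpoint}
H\in\K,\qquad\|\Pi H\|+\|\Gamma(H,H)\|_\op+\|U(H)\|\lesssim\sqrt\gamma .
\end{equation}

\emph{Step 4: locating the maximum.} For $g\in\V$, let
\[
\ell_s(g)=s\ip{\hat H}g-\log E_0e^{g-E_0g}.
\]
This function is strictly concave. The quantity $N\ell_1(g)$ is the log-likelihood ratio of the distribution proportional to $\pi_0e^g$ against $\pi_0$. With $H=s\hat H$ and $\|f\|\leq1$, \eqref{smallball} gives
\[
\ell_s(\Theta(H)+f)-\ell_s(\Theta(H))=\ip{U(H)}f-\log E_He^{f-E_Hf}\leq C\sqrt\gamma\|f\|-c\|f\|^2 .
\]
The right side is negative when $\|f\|=1$. Hence w.h.p.\ $\ell_s$ has a maximiser $\hat g_s$, and
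\begin{equation}\label{located}
\|\hat g_s-\Theta(s\hat H)\|\lesssim\sqrt\gamma .
\end{equation}
For $s=1$, this proves that the MLE exists. The likelihood equations $E_{\hat\pi}f=E_0f+\ip{\hat H}f$ also give
\begin{equation}\label{KL}
\KL(\hat\pi\|\pi_{\hat H})=\ell_1(\hat g_1)-\ell_1(\Theta(\hat H))\lesssim\gamma .
\end{equation}

\emph{Step 5: identifying the bias.} Write $\hat H=N^{-1}\sum_i\varphi_i$, where $\ip{\varphi_i}f=f(X_i)-E_0f$. The $\varphi_i$ are independent and centred, with identity covariance on $\V$. By \eqref{pointwise}, $\|\varphi_i\|^2\lesssim d^k$. Thus $N\|\hat H\|^2$ has mean $p$ and variance $\lesssim p+p^2/N$. This proves the assertion about $\|\hat H\|$.

In $\hat\Gamma:=\Gamma(\hat H,\hat H)=N^{-2}\sum_{i,j}\Gamma(\varphi_i,\varphi_j)$, the terms for distinct unordered pairs are uncorrelated. By \eqref{Gamma} and $k\geq3$,
\[
E\|\hat\Gamma-E\hat\Gamma\|_\F^2\lesssim d^{k+1}/N^2+d^{2k}/N^3\lesssim\gamma^2 .
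\]

To find the mean, let $\Xi g=(\Sigma^{1/2})^{\otimes k}\nabla^kg/\sqrt{k!}$. Let $P_{\rm sym}$ be the projection onto the symmetric tensors of order $k$. Its rank is $p''=\binom{d+k-1}k=p+O(d^{k-1})$. By Lemma \ref{lem:prod}(i),
\[
\|\Xi\Xi^*-P_{\rm sym}\|_\F^2=\|\Xi^*\Xi-I\|_\F^2+p''-p\lesssim d^{k-1}.
\]
Let $\|K\|_\F=1$ and $K'=\Omega^{1/2}K\Omega^{1/2}$. Orthogonal invariance gives $\tr\{P_{\rm sym}(K'\otimes I)\}=p''\tr(K')/d$. Since $\|K'\otimes I\|_\F\lesssim d^{(k-1)/2}$,
\[
\ip{E\hat\Gamma}K=\frac kN\tr\{\Xi\Xi^*(K'\otimes I)\}=\frac{kp''}{Nd}\ip\Omega K+O(\gamma)=\gamma\ip\Omega K+O(\gamma).
\]
Hence $\|\hat\Gamma-\gamma\Omega\|_\F=O_P(\gamma)$. Together with \eqref{located}, this proves \eqref{expansion}.

Finally, $\|\Pi\hat H\|\lesssim\sqrt\gamma$ implies that the sample mean and covariance matrix are within $C\sqrt\gamma$ of $\mu$ and $\Sigma$, in Euclidean and Frobenius norm. The inverse covariance matrices are then equally close. The substitution changes the quadratic term by a polynomial of norm $\lesssim\gamma^{3/2}$. \qed

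\subsection{Proofs of Theorems \ref{th:low}, \ref{th:top} and \ref{th:dev}}

\begin{proof}[\textbf{Proof of Theorem \ref{th:low}}]
For $|S|\leq k$, define $f_S\in\V$ by $\ip{f_S}g=E_0\partial_Sg$. By Lemma \ref{lem:mom}(iii),
\begin{equation}\label{bessel}
\sum_S\ip{f_S}g^2\lesssim\|g\|^2\qquad(g\in\V),
\end{equation}
and so $\|f_S\|\lesssim1$. For the element of $\V$ that represents $-Q_\Omega/2$, the derivative $\partial_a$ is the increment from level zero to the level indicated by $a$. This increment is
\[
-\tfrac12\Omega_{aa}+\sum_{a'\sim a}\Omega_{aa'}\mu_{a'}-\sum_{a'\not\sim a}\Omega_{aa'}(x_{a'}-\mu_{a'}).
\]
Therefore \eqref{expansion} gives
\begin{equation}\label{coord}
\bar\theta_S(\hat\pi)-\bar\theta_S(\pi_0)-\gamma b_S=\ip{f_S}{\hat H}+\ip{f_S}R .
\end{equation}
By \eqref{bessel}, $\sum_S\ip{f_S}R^2=O_P(\gamma)$. Also $E\ip{f_S}{\hat H}^2\lesssim1/N$, and there are $O(d^{k-1})$ sets with $|S|<k$. This proves the first statement. For the second, note that $b_S=O(1)$ and $E\max_S\ip{f_S}{\hat H}^4\lesssim p/N^2\to0$.
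\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:top}}]
Let $S$ be a uniformly random $k$-way interaction. Then $\ip{f_S}g$ is the coefficient of $x_S$ in $g$, and $\sigma_S=\|f_S\|$. Since $\ip{f_S}{x_S}=1$, we have $1\leq\sigma_S\leq C$.

\emph{Normality.} There are $\asymp d^k$ choices of $S$, and $\sum_S\ip{f_S}R^2=O_P(d^{k-1}/N)$. So \eqref{coord} gives
\[
\sqrt N(\hat\theta_S-\theta_S^0)=N^{-1/2}\sum_i\{f_S(X_i)-E_0f_S\}+O_P(d^{-1/2}).
\]
The summands have bounded fourth moments. By \eqref{bessel}, $E\ip{f_{S_1}}{f_{S_2}}^2\lesssim d^{-k}$. Lyapunov's theorem, applied conditionally on $S_1,\dots,S_q$, gives the normal limit with $\sigma_{S_i}$ in place of $\hat\sigma_{S_i}$.

\emph{Standard errors.} We work on the event where \eqref{endpoint} and \eqref{KL} hold. Put $\pi_1=\pi_{\hat H}$, $h=\hat\pi/\pi_1$ and $u=\min(h,\sqrt d)$. Then $E_1u^2\leq\sqrt d$. By \eqref{KL}, $E_1(h\log_+h)\lesssim1$, and so $E_1(h-u)\lesssim1/\log d$.

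Write $\tilde g=g-E_{\hat\pi}g$, and define operators on $\V$ by
\[
\ip g{\hat{\mathcal I}g'}=E_1(h\tilde g\tilde g'),\qquad
\ip g{\mathcal I_ug'}=E_1(u\tilde g\tilde g').
\]
Then $\hat\sigma_S^2=\ip{f_S}{\hat{\mathcal I}^{-1}f_S}$. By Pinsker's inequality, $E_1(u1_A)\geq\pi_1(A)-C\sqrt\gamma$ for every set $A\subset\X$. So for small $\gamma_0$, the first bound in \eqref{smallball} passes from $\pi_1$ to the measures $u\pi_1$ and $\hat\pi$. In particular,
\begin{equation}\label{curv}
\hat{\mathcal I}\succeq\mathcal I_u\succeq cI,\qquad
\log E_{\hat\pi}e^{\tilde g}\geq c\min(\|g\|^2,1).
\end{equation}

We claim that both operators are within $o(p)$ of $I$ in trace norm. Their difference is positive semi-definite, and by \eqref{pointwise} its trace is $\lesssim d^kE_1(h-u)=o(p)$. Next, $E_{\hat\pi}g-E_1g=\ip{U(\hat H)}g$. Centring under $\pi_1$ instead of $\hat\pi$ thus changes $\mathcal I_u$ by an operator of rank at most three and norm $\lesssim d^{1/4}$. After this change, write $u=E_1u+(u-E_1u)$. By \eqref{fisher} and Lemma \ref{lem:prod}(ii), the operator is within $Cd^{(k-1)/2+1/4}=o(\sqrt p)$ of $(E_1u)I$ in Frobenius norm. Since $E_1u\to1$, the claim follows.

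By \eqref{curv}, the inverses are also within $o(p)$ of $I$ in trace norm. For a symmetric operator $M$, \eqref{bessel} gives $\sum_S|\ip{f_S}{Mf_S}|\lesssim\|M\|_\tr$. Hence
\begin{equation}\label{se}
\hat\sigma_S^2=\sigma_S^2+o_P(1),\qquad
\ip{f_S}{\mathcal I_u^{-1}f_S}=\sigma_S^2+o_P(1).
\end{equation}

\emph{The likelihood ratio.} Put $t=\theta_S^0-\hat\theta_S=O_P(N^{-1/2})$. By the likelihood equations,
\[
\Lambda_S=2N\inf\{\log E_{\hat\pi}e^{\tilde g}:\ g\in\V,\ \ip{f_S}g=t\}.
\]
We show that $\Lambda_S=Nt^2/\sigma_S^2+o_P(1)$.

For the lower bound, \eqref{curv} allows us to restrict attention to $\|g\|\leq C|t|$. The function $e^y-1-y$ is non-negative and at least $y^2/2+y^3/6$. Therefore
\[
E_{\hat\pi}e^{\tilde g}-1\geq E_1\{u(e^{\tilde g}-1-\tilde g)\}
\geq\frac{t^2}{2\ip{f_S}{\mathcal I_u^{-1}f_S}}-C\sqrt d\,|t|^3 .
\]
Since $d/N\to0$, \eqref{se} gives $\Lambda_S\geq Nt^2/\sigma_S^2-o_P(1)$.

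For the upper bound we need a bounded approximation to $f_S$. Let $\zeta_a=(\Omega x)_a$ and $T_S=\nabla^k\prod_{a\in S}\zeta_a$. Let $g_S=P[T_S]$ be the Appell polynomial under $\pi_0$. It is the coefficient of $\prod_{a\in S}t_a$ in
\[
\exp\Bigl(\sum_{a\in S}t_a\zeta_a\Bigr)\Big/E_0\exp\Bigl(\sum_{a\in S}t_a\zeta_a\Bigr).
\]
The condition on $\Omega$ makes the $\zeta_a$, and hence the $g_S$, uniformly bounded on $\X$.

We have $\ip{T_S}{\Sigma^{\otimes k}\nabla^kg}/k!=\ip{f_S}g$ for $g\in\V$. Also $\sum_S\ip{T_S}T^2\lesssim\|T\|_\F^2$ for every tensor $T$, because $\|\Omega\|_\op\lesssim1$. Regard $g_S$ as an element of $\V$. Then Lemma \ref{lem:prod}(i) gives $\sum_S\|g_S-f_S\|^2\lesssim d^{k-1}$, and Lemma \ref{lem:mom}(ii) shows that the $g_S$ also satisfy \eqref{bessel}. Consequently
\[
\ip{f_S}{g_S}=\sigma_S^2+o_P(1),\qquad\Var_{\hat\pi}\,g_S=\sigma_S^2+o_P(1).
\]
Take $g=tg_S/\ip{f_S}{g_S}$. Then $\max_\X|\tilde g|=o_P(1)$, so
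\[
2\log E_{\hat\pi}e^{\tilde g}=\{1+o_P(1)\}\Var_{\hat\pi}\,g=\{1+o_P(1)\}t^2/\sigma_S^2 .
\]
This is the required upper bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:dev}}]
The function $J(s)=\sup_g\ell_s(g)$ is convex, with $J(0)=0$ and $J'(s)=\ip{\hat H}{\hat g_s}$. Quadratics lie in $\V_{k-1}$, so \eqref{endpoint} gives, w.h.p.,
\[
|\ip{\hat H}{Q_{\hat\Gamma}}|\lesssim\|\Pi\hat H\|\,\|\hat\Gamma\|_\F\lesssim\gamma\sqrt d .
\]
By \eqref{located}, for each fixed $s$,
\[
J'(s)=s\|\hat H\|^2+O_P(\gamma\sqrt d)=\{s+o_P(1)\}p/N .
\]
As $J'$ is monotone, Riemann sums over finer and finer fixed grids give $J(1)=\{1/2+o_P(1)\}p/N$. The first two limits follow, because $\KL(\hat\pi\|\pi_0)=J(1)$ and $\KL(\pi_0\|\hat\pi)=J'(1)-J(1)$.

For $g\in\V_{k-1}$ with $\|g\|\leq1$, \eqref{smallball} and \eqref{endpoint} give $\ell_1(g)\leq C\sqrt\gamma\|g\|-c\|g\|^2$. By concavity, the supremum of $\ell_1$ over the submodel lies in $[0,C\gamma]$ w.h.p. The deviance is then $2NJ(1)+O(d^{k-1})$, and the numbers of parameters differ by $p+O(d^{k-1})$. This gives the last limit.
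\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.7pc}\setlength{\itemindent}{-1.7pc}\setlength{\itemsep}{0pt}}
\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} \textbf{162}, 531--586.
\item Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2024). Universality of spectral independence with applications to fast mixing in spin glasses. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.
\item Bachschmid-Romano, L. and Opper, M. (2017). A statistical physics approach to learning curves for the inverse Ising problem. arXiv:1705.05403.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} \textbf{276}, 2582--2588.
\item Bogdan, K., Bosy, M. and Skalski, T. (2022). Maximum likelihood estimation for discrete exponential families and random graphs. \emph{ALEA} \textbf{19}, 1045--1070.
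\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} \textbf{232}, 222--258.
\item Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} \textbf{214}, 547--563.
\item Comets, F. and Neveu, J. (1995). The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.} \textbf{166}, 549--564.
\item Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. \emph{J. Roy. Statist. Soc. B} \textbf{53}, 629--643.
\item Fienberg, S. E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. \emph{Ann. Statist.} \textbf{40}, 996--1023.
\item F\"ollmer, H. (1982). A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} \textbf{46}, 387--395.
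\item Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}, 21--71. Birkh\"auser, Boston.
\item Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. \emph{Ann. Statist.} \textbf{5}, 1148--1169.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 343--354.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. \textbf{1206}, 167--241. Springer, Berlin.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} \textbf{16}, 356--366.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, Berlin.
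\item Sessak, V. and Monasson, R. (2009). Small-correlation expansions for the inverse Ising problem. \emph{J. Phys. A} \textbf{42}, 055001.
\item Sharifi Far, S., Papathomas, M. and King, R. (2021). Parameter redundancy and the existence of maximum likelihood estimates in log-linear models. \emph{Statist. Sinica} \textbf{31}, 1125--1143.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} \textbf{116}, 14516--14525.
\item Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} \textbf{35}, 593--601.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} \textbf{2018}, 6254--6289.
\item Vinciotti, V. and Wit, E. C. (2026). Loglinear modelling of huge contingency tables. arXiv:2603.07288.
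\item Wang, N., Rauh, J. and Massam, H. (2019). Approximating faces of marginal polytopes in discrete hierarchical models. \emph{Ann. Statist.} \textbf{47}, 1203--1233.
\end{list}}

\end{document}
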